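# Ergodic eigenstates with Poisson level statistics: a construction and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Khaymovich obtained non-ergodic delocalized states with Poisson level statistics by letting the hopping amplitude $t$ grow with the matrix size $N$. We determine how far this can be taken when the hopping is an arbitrary deterministic matrix and the on-site disorder is independent and box-distributed with width $W$. For $W\sqrt N\ll t\ll WN$, every real orthonormal basis is, up to a vanishing mean error in norm, the eigenbasis of a model whose statistics is Poisson at most energies. The clean spectrum is equidistant, so this statistics is created by the disorder. The examples include flat ergodic states and multifractal product states. For $t=O(W\sqrt N)$, no hopping combines Poisson statistics with ergodic eigenstates. This follows from a level-repulsion inequality valid for every hopping matrix and every $N$.

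## 1 Introduction

Level statistics is the usual first test of ergodicity in a disordered quantum system. Extended states overlap and their levels repel, while localized states have Poisson statistics [1]. Many-body localization (MBL) complicates this picture. There Poisson statistics [2] accompanies eigenstates that are delocalized and multifractal in the Hilbert space [3]. The standard random-matrix model of non-ergodic delocalization, the Rosenzweig–Porter ensemble, misses this combination, since its levels become Poisson only when its states localize [4,5].

Tang and Khaymovich [6] found the combination in a model with independent on-site disorder and deterministic power-law hopping of amplitude $t=N^{\gamma/2}$. Using renormalization arguments and numerics, they obtained Poisson statistics for $0<\gamma<1$, with states occupying $N^\gamma$ sites. Their states have a single fractal dimension, unlike MBL states, and fill a vanishing fraction of the system. We ask whether these restrictions belong to their model or to Poisson statistics itself.

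Ergodic states with Poisson statistics are known when the *hopping* is random and constrained, for example translation-invariant [7,8]. There the spectrum of the hopping is already Poisson. When the randomness is on-site, the level-dynamics picture [9] suggests that overlapping states must repel. The Bogomolny–Giraud relation at criticality [10,11] points the same way. We show that this expectation holds exactly up to $\gamma=1$, the endpoint of the phase in [6], and fails beyond it. We are not aware of earlier versions of the construction or of the threshold.

The construction has two ingredients. Let $\delta$ be the level spacing of the hopping matrix, and write $I_q(u)=\sum_n|u(n)|^{2q}$.

1. In any basis, the off-diagonal elements of the disorder are at most of order $W/\sqrt N$ in mean square. If $\delta\gg W/\sqrt N$ and the clean states are suitably ordered in energy, the disorder does not mix them.
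2. The diagonal element in a state $u$ fluctuates by about $W\sqrt{I_2(u)}$ [12]. If this is much larger than $\delta$, the levels are shuffled.

The two requirements are compatible once $NI_2\gg1$. Any state can be given this property by moving a vanishing part of its weight onto one site.

Throughout, the model is

$$H=J+\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_N),\qquad t^2=\frac1N\operatorname{Tr}J^2. \tag{1}$$

The $\varepsilon_n$ are independent and uniform on $[-W/2,W/2]$. The hopping $J$ is deterministic and Hermitian. It may depend on $N$ and may have a diagonal part; Appendix B removes that part from the ergodic examples. For the hopping $1/R^a$ of [6] with $a>1/2$, this $t$ agrees with theirs up to a constant.

Disorder averages are written $\langle\cdot\rangle$, while $\mathbb E$ also includes auxiliary randomness. Constants $c,C>0$ do not depend on $N$, and $x\ll y$ means $x/y\to0$ as $N\to\infty$.

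## 2 Known methods

This section fixes the diagnostics and collects standard tools. Only Sec. 2.1 is needed to read the results.

### 2.1 Level statistics and ergodicity

Let $B$ be a deterministic set of energies of finite positive measure, and put $\delta=|B|/N$. Let $\delta(E)\in[c\delta,C\delta]$ be a deterministic local spacing. For continuous, compactly supported $g:\mathbb R\to[0,1]$, the eigenvalues $\lambda_k$ of $H$ define

$$\Phi_g(E)=\prod_k\Big[1-g\Big(\frac{\lambda_k-E}{\delta(E)}\Big)\Big].$$

A point process converges in law to the unit Poisson process if and only if the means of these products converge to $e^{-\int g}$. One can average over the disorder at a fixed energy, or over the energy in one sample. This gives two notions of Poisson statistics, each required for all $g$:

$$\frac1{|B|}\int_B\big|\langle\Phi_g(E)\rangle-e^{-\int g}\big|\,dE\to0, \tag{P1}$$

$$\Big\langle\Big|\frac1{|B|}\int_B\Phi_g(E)\,dE-e^{-\int g}\Big|\Big\rangle\to0. \tag{P2}$$

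We call the eigenstates *ergodic* if, for some fixed $\kappa>0$, the mean fraction of them satisfying

$$\#\{n:N|\psi(n)|^2\ge\kappa\}\ge(\tfrac12+\kappa)N \tag{2}$$

tends to one. This weak requirement is met by plane waves and by Haar-distributed vectors. It survives perturbations of vanishing norm, with a smaller $\kappa$. We write $\bar I_q=N^{-1}\sum_k\langle I_q(\psi_k)\rangle$. Perfectly flat states have $N^{q-1}\bar I_q=1$.

### 2.2 Fractional moment of a self-energy

Let $\Sigma(z)=r^T(A-z)^{-1}r$, with $r$ real and $A$ real symmetric. For $\operatorname{Im}z>0$ one has $|\Sigma'(z)|\le\operatorname{Im}\Sigma(z)/\operatorname{Im}z$. Hence

$$|\Sigma(E+\mathrm i\theta\delta)|\le\theta^{-1}|\Sigma(E+\mathrm i\delta)|,\qquad0<\theta\le1. \tag{3}$$

If $E_1,\dots,E_N$ is an arithmetic progression with step $\delta$, then

$$\frac1N\sum_p|\Sigma(E_p+\mathrm i\delta)|^{1/2}\le\frac{C\|r\|}{\sqrt{N\delta}}. \tag{4}$$

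This is Kolmogorov's classical argument, familiar from the fractional-moment method [13]. The function $h=\operatorname{Re}\sqrt{-\mathrm i\Sigma}$ is harmonic, and

$$|\Sigma|^{1/2}/\sqrt2\le h\le\|r\|/\sqrt{\operatorname{Im}z}.$$

By Harnack's inequality, the left side of (4) is at most $C$ times the mean of $h(E+\mathrm i\delta)$ over an interval of length $N\delta$. By the Poisson formula, that mean is at most $Ch(E_0+\mathrm i\delta+\mathrm iN\delta)$, where $E_0$ is the midpoint.

### 2.3 Averaging over box disorder

*Anti-concentration.* A linear combination of the $\varepsilon_n$ with standard deviation $s>0$ has a symmetric log-concave density. Such a density is bounded by $1/s$ [14]. Its total variation is therefore at most $2/s$, so its density modulo one is $1+O(1/s)$.

*Poincaré inequality.* For Lipschitz $F$,

$$\operatorname{Var}F\le(W/\pi)^2\sum_n\langle(\partial_nF)^2\rangle,\qquad\partial_n=\partial/\partial\varepsilon_n. \tag{5}$$

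*Divergence identity.* Let $v_1,\dots,v_N$ be Lipschitz functions of the disorder with values in the Hermitian matrices. Suppose $v_n=0$ at $\varepsilon_n=\pm W/2$. Then

$$\Big\langle\Big\|\sum_n\partial_nv_n\Big\|_{\rm HS}^2\Big\rangle=\sum_{m,n}\big\langle\operatorname{Tr}(\partial_mv_n\,\partial_nv_m)\big\rangle. \tag{6}$$

This is the box version of the isometry for the Skorokhod integral [15]. To prove it, reflect $v_n$ oddly in $\varepsilon_n$ and evenly in the other variables. This gives Lipschitz functions on a torus, where (6) follows from Parseval's identity. Both integrands are invariant under the reflections.

## 3 Results

Above $\gamma=1$, Poisson statistics places no restriction on the eigenstates, up to errors of vanishing norm.

**Theorem 1.** *Let $W\sqrt N\ll t\ll WN$. For each $N$ let $\phi_1,\dots,\phi_N$ be any orthonormal basis of $\mathbb R^N$. There is a real symmetric $J$ of amplitude $t$, with equidistant spectrum, such that $H$ satisfies (P1) and (P2) with $B$ the whole band of $J$. With suitable labels and signs, its eigenstates satisfy*

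$$\frac1N\sum_j\langle\|\psi_j-\phi_j\|\rangle\to0.$$

For two particular choices we also control the moments. The first is the eigenbasis of independent spins in a tilted field, the simplest caricature of MBL multifractality.

**Theorem 2.** *Let $N=2^L$. In each case below there is a real symmetric $J$ with equidistant spectrum for which (P1) and (P2) hold on the whole band.*

*(a) Multifractal states. Fix $0<p<1/2$ and put $(1-q)D_q=\log_2[p^q+(1-p)^q]$. Let $t=WN^{\gamma/2}$ with $1<\gamma<2-D_2$. For every $q\ge1/2$, a uniformly chosen eigenstate satisfies $I_q(\psi)/N^{(1-q)D_q}\to1$ in probability.*

*(b) Flat states. With $t=WN^{1/2+o(1)}$, the eigenstates are ergodic and $N^{q-1}\bar I_q\to1$ for every $1/2\le q<2$.*

For the converse, order the eigenvalues increasingly. They are almost surely simple, because the discriminant is a nonzero polynomial in the disorder. Define

$$s_i=\lambda_{i+1}-\lambda_i,\qquad \frac1{\ell_i^2}=\frac N{W^2}+\sum_{k\ne i,i+1}\frac1{(\lambda_k-\lambda_i)^2},$$

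$$\Omega_i=\sum_n\chi_n|\psi_i(n)\psi_{i+1}(n)|,\qquad\chi_n=\cos(\pi\varepsilon_n/W).$$

Thus $\Omega_i$ is the overlap of two adjacent states. The scale $\ell_i$ is roughly the smaller of the surrounding level spacing and $W/\sqrt N$.

**Theorem 3.** *For every $N$, every Hermitian $J$ and every $i<N$,*

$$\Big\langle\Omega_i^2\,\frac{\ell_i}{s_i}\Big\rangle\le85. \tag{7}$$

The inverse gap of a Poisson process has infinite mean, so (7) expresses level repulsion. It yields the following lower bounds.

**Theorem 4.** *Let $J$ be any Hermitian hopping for which the eigenstates of $H$ are ergodic.*

*(a) If (P1) or (P2) holds, then $\delta\gg W/\sqrt N$ and $t\gg W\sqrt N$.*

*(b) If (P1) holds, then $N\bar I_2\to\infty$.*

Hence the condition $t\gg W\sqrt N$ in Theorem 1 and the range $q<2$ in Theorem 2(b) are both optimal. In the window $0<\gamma<1$ of [6], no change of the hopping matrix can make the states ergodic and keep Poisson statistics.

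## 4 Analytical consideration

### 4.1 An equidistant spectrum shuffled by disorder

For a real orthonormal basis $u_j$ and a permutation $\sigma$, put

$$J=\sum_j\Lambda_ju_ju_j^T,\qquad\Lambda_j=\delta\Big(\sigma(j)-\frac{N+1}2\Big). \tag{8}$$

This hopping has $t^2=\delta^2(N^2-1)/12$. The next statement makes the two ingredients precise.

**Proposition 5.** *Suppose $\tau=\delta\sqrt N/W\to\infty$. Suppose $I_2(u_j)\ge(K\delta/W)^2$ for all but $fN$ exceptional indices, where $K\to\infty$ and $f\to0$. Then a deterministic $\sigma$ can be chosen so that (P1) and (P2) hold with $B=[-N\delta/2,N\delta/2]$ and $\delta(E)=\delta$. Moreover, with $\theta=\tau^{-1/2}$ and $\Delta_j=\sum_k|u_k^T(\psi_j-u_j)|$,*

$$\frac1N\sum_j\langle\|\psi_j-u_j\|\rangle\le C(\theta+f), \tag{9}$$

$$\frac1N\sum_j\langle\min(1,\Delta_j)\rangle\le C(\theta\ln^{3/2}N+f). \tag{10}$$

*Proof.* We take $\sigma$ uniformly random and fix it at the end. In the basis $u_j$,

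$$H=\operatorname{diag}(d_j)+R,\qquad d_j=\Lambda_j+b_j,\qquad b_j=\sum_n\varepsilon_nu_j(n)^2.$$

The matrix $R$ has zero diagonal and does not depend on $\sigma$. Its rows $r_j$ have norm at most $W/2$.

**1. Spectral concentration.** Let $A$ be $H$ with row and column $j$ removed, and let $\Sigma(z)=r_j^T(A-z)^{-1}r_j$. The matrix $A$ remembers $\sigma(j)$ through a hole in its clean spectrum. Close the hole by setting

$$\tilde A=A-\tfrac\delta2\operatorname{diag}\big(\operatorname{sgn}[\sigma(k)-\sigma(j)]\big)_{k\ne j}.$$

At fixed disorder, $\tilde A$ depends only on the relative order of the other indices. It is therefore independent of $\sigma(j)$. Let $\tilde\Sigma$ be the corresponding self-energy.

For $\operatorname{Im}z=\delta$, the resolvent identity gives $\|(A-z)^{-1}r_j\|\le\frac32\|(\tilde A-z)^{-1}r_j\|$, and then

$$|\Sigma-\tilde\Sigma|\le\tfrac34\delta\|(\tilde A-z)^{-1}r_j\|^2=\tfrac34\operatorname{Im}\tilde\Sigma.$$

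So $|\Sigma|\le2|\tilde\Sigma|$. Averaging over $\sigma(j)$ with (4),

$$\mathbb E|\Sigma(d_j+\mathrm i\delta)|^{1/2}\le C\sqrt\delta/\tau. \tag{11}$$

Put $\eta=\theta\delta$ and $\zeta=-\mathrm i\Sigma(d_j+\mathrm i\eta)/\eta$, so that $\operatorname{Re}\zeta\ge0$. The Schur formula $u_j^T(H-z)^{-1}u_j=(d_j-z-\Sigma(z))^{-1}$ gives

$$u_j^T\frac{(H-d_j)^2}{(H-d_j)^2+\eta^2}u_j=\operatorname{Re}\frac\zeta{1+\zeta}\le|\zeta|.$$

Let $\xi_j$ be the norm of the spectral component of $u_j$ outside $[d_j-\eta,d_j+\eta]$. Then $\xi_j^2\le2|\zeta|$. By (3) and (11),

$$\mathbb E\xi_j\le\frac C{\theta\tau}=C\theta. \tag{12}$$

**2. Separation of the levels.** Put $c_{jk}=\sum_nu_j(n)^2u_k(n)^2$. Call $(j,k)$ *good* if $j$ is not exceptional and $c_{jk}\le(K\delta/W)^2/4$. Since $\sum_kc_{jk}=1$, the other pairs form a fraction at most $f+4/(K\tau)^2$. For a good pair,

$$\operatorname{Var}(b_j-b_k)=\frac{W^2}{12}(c_{jj}+c_{kk}-2c_{jk})\ge\frac{K^2\delta^2}{24}.$$

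By Sec. 2.3,

$$(b_j-b_k)/\delta\ \text{ has density }O(1/K),\ \text{ and density }1+O(1/K)\text{ modulo one}. \tag{13}$$

Call $j$ *isolated* if $|d_k-d_j|>3\eta$ for all $k\ne j$. A given $k$ can violate this only if $(b_j-b_k)/\delta$ is within $3\theta$ of an integer. In that case $\sigma(k)-\sigma(j)$ must take one prescribed value, which has probability at most $1/(N-1)$. By (13), the mean fraction of non-isolated indices is at most $C(\theta+f)$.

**3. Matching.** Suppose $N'$ indices are isolated and have $\xi_j<1$. Their intervals $[d_j-\eta,d_j+\eta]$ are disjoint, and each contains an eigenvalue. Hence at most $N-N'$ of them contain more than one. Call the remaining indices *matched*. By (12) and step 2, the mean unmatched fraction is at most $C(\theta+f)$.

For matched $j$, let $\lambda_j,\psi_j$ be the eigenpair in its interval, with sign chosen so that $u_j^T\psi_j=(1-\xi_j^2)^{1/2}$. Label the other eigenpairs arbitrarily. Matched indices satisfy $\|\psi_j-u_j\|\le\sqrt2\,\xi_j$. This proves (9) on average over $\sigma$.

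**4. The expansion coefficients.** Fix $j$, and put $a_k=u_k^T\psi_j$ and $w_k=|d_k-d_j|+\delta$. Define

$$T^2=\sum_{k\ne l}\frac{R_{kl}^2}{w_kw_l},\qquad Z=\sum_k\frac\delta{w_k}\ge1,\qquad X^2=\sum_{k\ne j}w_ka_k^2.$$

If $j$ is matched, then $|d_k-\lambda_j|\ge\theta w_k/2$ for $k\ne j$. The equation $(\lambda_j-d_k)a_k=\sum_lR_{kl}a_l$ then implies

$$X\le\frac{2T}\theta(X+\sqrt\delta).$$

For $T\le\theta/4$ this gives $X\le4T\sqrt\delta/\theta$, and the Cauchy–Schwarz inequality yields

$$\min\Big(1,\sum_{k\ne j}|a_k|\Big)\le\frac{4T\sqrt Z}\theta. \tag{14}$$

For $T>\theta/4$, (14) is trivial.

Let $k\neq j$. Given the disorder, $\sigma(j)$ and at most one further value $\sigma(l)$ with $l\ne k$, the mean of $1/w_k$ is at most $C\ln N/(N\delta)$. Together with $\|r_k\|\le W/2$, this gives

$$\mathbb EZ\le C\ln N,\qquad\mathbb ET^2\le C\tau^{-2}\ln^2N.$$

The right side of (14) therefore has mean at most $C\theta\ln^{3/2}N$. Since $1-a_j\le\xi_j$ for matched $j$, we obtain (10) on average over $\sigma$.

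**5. Level statistics.** Let $E$ be uniform on $B$, and let $\Phi_g^0$ be $\Phi_g$ with $d_j$ in place of $\lambda_j$. By step 3,

$$\mathbb E|\Phi_g-\Phi_g^0|\le\frac1N\sum_j\mathbb E\Big\|g\Big(\cdot+\frac{\lambda_j-d_j}\delta\Big)-g\Big\|_{L^1}\to0.$$

Write $\Phi_g^0=\prod_j(1-M_{j\sigma(j)})$, where

$$M_{jp}=g(p+y_j),\qquad y_j=\frac{b_j-E}\delta-\frac{N+1}2.$$

The array $M$ has the following properties, the last two in probability.

- Its row sums are bounded.
- Its largest column sum is $o(N)$. Indeed, the square of that sum is at most $\#\{(j,k):|b_j-b_k|\le C\delta\}$, whose mean is $o(N^2)$ by (13).
- $N^{-1}\sum_{j,p}M_{jp}\to\int g$. Unless $E$ is within $W+C\delta\ll N\delta$ of a band edge, the sum over $p$ can be extended to $\mathbb Z$. The $y_j$ equidistribute modulo one, because (13) gives $\mathbb E|N^{-1}\sum_je^{2\pi\mathrm imy_j}|^2\to0$ for each integer $m\ne0$.

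Lemma 6 in Appendix A now gives $\mathbb E\Phi_g^0\to e^{-\int g}$.

Form a second copy $\Phi_g^{0\prime}$, with array $M'$, by resampling either the disorder or the energy and keeping everything else. In both cases $y_j-y_j'$ has density $o(1)$, uniformly over non-exceptional $j$. Hence $N^{-1}\sum M_{jp}M'_{jp}\to0$ in probability. Lemma 6, applied to the array $M_{jp}+M'_{jp}-M_{jp}M'_{jp}$, gives

$$\mathbb E\,\Phi_g^0\Phi_g^{0\prime}\to e^{-2\int g}.$$

So the disorder average of $\Phi_g^0$ and its energy average both converge in mean square to $e^{-\int g}$. This proves (P1) and (P2) on average over $\sigma$.

**6. Fixing the permutation.** Take an $L^1$-dense sequence $g_m$ of test functions, and add their errors in (P1) and (P2) with weights $2^{-m}$. By Markov's inequality, some $\sigma$ makes this sum and the left sides of (9) and (10) at most four times their means. All other test functions follow from $|B|^{-1}\int_B|\Phi_g-\Phi_{g_m}|\,dE\le\|g-g_m\|_{L^1}$. ∎

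### 4.2 Choice of the basis

*Proof of Theorem 1.* Choose $\delta$ so that (8) has amplitude $t$. Then $W/\sqrt N\ll\delta\ll W$. Put $\alpha=(\delta/W)^{1/4}$, so that $\alpha\to0$ and $N\alpha^2\to\infty$.

Let $F$ be the orthogonal matrix with columns $\phi_j$. The average of $\sum_jF_{jj}^2$ over cyclic relabellings of the columns is one, so we may assume $\sum_jF_{jj}^2\le1$. For a diagonal matrix $S$ of independent random signs, define the orthogonal matrix

$$U=F\exp[\alpha(F^TS-SF)],$$

with columns $u_j$. It satisfies

$$\|U-F\|\le2\alpha,\qquad\|U-F-\alpha(S-FSF)\|\le2\alpha^2.$$

If $\|\phi_j\|_\infty\ge3\alpha$, then $\|u_j\|_\infty\ge\alpha$. Otherwise $(FSF)_{jj}$ has mean square $\sum_kF_{jk}^2F_{kj}^2\le9\alpha^2$, so it exceeds $1/8$ in modulus with probability $O(\alpha^2)$. Also, $|F_{jj}|>\alpha/8$ for at most $64/\alpha^2$ indices. Outside these two exceptions, $|U_{jj}|\ge\alpha/2$ for large $N$.

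Thus some $S$ gives $I_2(u_j)\ge\alpha^4/16$ for all but a vanishing fraction of indices. Proposition 5 applies with $K=\frac14\sqrt{W/\delta}$, and $\|u_j-\phi_j\|\le2\alpha$. ∎

*Proof of Theorem 2(a).* Take for $u_j$ the columns of

$$\begin{pmatrix}\sqrt{1-p}&-\sqrt p\\ \sqrt p&\sqrt{1-p}\end{pmatrix}^{\otimes L}.$$

All of them have $I_q=N^{(1-q)D_q}$. Proposition 5 applies with $f=0$, $\tau\asymp N^{(\gamma-1)/2}$ and $K\asymp N^{(2-\gamma-D_2)/2}$. Since the $u_k$ have equal $\ell^{2q}$ norms, the triangle inequality gives

$$\Big|\frac{\|\psi_j\|_{2q}}{\|u_j\|_{2q}}-1\Big|\le\Delta_j,\qquad q\ge\tfrac12. \tag{15}$$

Now use (10). ∎

*Proof of Theorem 2(b).* We use the standard doubling construction of skew conference matrices,

$$\Gamma_1=0,\qquad\Gamma_{2N}=\begin{pmatrix}\Gamma_N&\Gamma_N+1\\ \Gamma_N-1&-\Gamma_N\end{pmatrix}.$$

By induction, $\Gamma_N$ is antisymmetric, has off-diagonal entries $\pm1$, and satisfies $\Gamma_N^2=-(N-1)$. Take for $u_j$ the columns of the orthogonal matrix

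$$\alpha\,\mathbb 1+\sqrt{\frac{1-\alpha^2}{N-1}}\;\Gamma_N,\qquad\alpha^2=\frac{\tau^2}{\sqrt N},\qquad\tau=e^{\sqrt{\ln N}},$$

and let $\delta=\tau W/\sqrt N$. Since $I_2(u_j)\ge\alpha^4$, Proposition 5 applies with $K=\tau$ and $f=0$. Ergodicity follows from (9). For $q<2$,

$$N^{q-1}I_q(u_j)=1+o(1)+N^{q/2-1}\tau^{2q}\to1.$$

To pass to the mean moments of the $\psi_j$, we need a bound on all eigenstates. Outside an event of probability $O(N^{-2})$, the following two statements hold.

- $\max|R_{kl}|\le W\ln N/\sqrt N$. This is Hoeffding's inequality, since $c_{kl}\le4/N$ for $k\ne l$.
- Every interval of length $\delta$ contains at most $2\ln N$ of the $d_k$. Up to a common shift, $d_k=\Lambda_k+\beta\varepsilon_k$ with a constant $\beta$. The number of these points in a fixed cell of length $\delta$ is a sum of independent indicators with mean at most one. It reaches $m$ with probability at most $1/m!$, and there are $O(N)$ cells.

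For any eigenpair $\lambda$, $\psi=\sum_ka_ku_k$, put $w_k=|d_k-\lambda|+\delta$. The eigenvalue equation gives

$$w_k|a_k|\le\delta|a_k|+\|a\|_1\max|R_{kl}|.$$

The second statement gives $\sum_k\delta/w_k\le C\ln^2N$ and $\sum_k\delta^2/w_k^2\le C\ln N$. Dividing by $w_k$ and summing,

$$\|a\|_1\le C\sqrt{\ln N}+C\tau^{-1}\ln^3N\,\|a\|_1.$$

Hence $\|a\|_1\le C\sqrt{\ln N}$, and $N^{q-1}I_q(\psi)\le C\ln^2N$ for $1/2\le q<2$. On the exceptional event we use $N^{q-1}I_q\le N$. By (10) and (15),

$$N^{q-1}|\bar I_q-I_q(u_1)|\le C\tau^{-1/2}\ln^{7/2}N+O(1/N)\to0.\qquad∎$$

### 4.3 Level repulsion

*Proof of Theorem 3.* The projector onto $\psi_i$ rotates at a rate of order $1/s_i$ near a level collision. We integrate it by parts against a vector field that stays regular there.

**1. Reduction to generic hopping.** Assume first that every coordinate vector $e_n$ is cyclic for $J$. Such matrices are dense. Cyclicity of $e_n$ for $H$ is the non-vanishing of a polynomial in the disorder, and it is unaffected by changing $\varepsilon_n$. So the spectrum is simple along the whole of almost every line parallel to a coordinate axis. All quantities below are smooth on these lines. The bound (7) for general $J$ then follows from Fatou's lemma.

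**2. The vector field.** Drop the index on $s_i,\ell_i,\Omega_i$, and let $\sum'$ run over $k\ne i,i+1$. Put

$$z=\lambda_i+\mathrm i\ell,\qquad G=(H-z)^{-1},$$

$$\rho_n^2=\ell^2\|Ge_n\|^2=\sum_k\frac{\ell^2|\psi_k(n)|^2}{(\lambda_k-\lambda_i)^2+\ell^2}.$$

The definition of $\ell$ gives

$$\sum_n\rho_n^2=\ell^2\|G\|_{\rm HS}^2\le3,\qquad\ell\le W/\sqrt N. \tag{16}$$

Let $Q_n$ be the orthogonal projector onto $Ge_n$, and define

$$v_n=\ell\,\chi_nQ_n.$$

This vanishes at $\varepsilon_n=\pm W/2$.

**3. Its divergence.** We have $\partial_m\lambda_k=|\psi_k(m)|^2$, and $|\lambda_k-\lambda_i|\ge\ell$ in $\sum'$. Therefore

$$|\partial_m\ell|\le{\sum_k}'\frac{\ell^2\big(|\psi_k(m)|^2+|\psi_i(m)|^2\big)}{(\lambda_k-\lambda_i)^2}\le2\rho_m^2,\qquad|\partial_mz|\le3\rho_m^2.$$

Next, $\partial_m(Ge_n)=-G_{mn}Ge_m+(\partial_mz)G^2e_n$ and $\|G\|\le1/\ell$. Hence

$$\|\partial_mQ_n\|_{\rm HS}\le\sqrt2\,\frac{\|\partial_m(Ge_n)\|}{\|Ge_n\|}\le\sqrt2\Big(|G_{mn}|\frac{\rho_m}{\rho_n}+\frac{3\rho_m^2}\ell\Big).$$

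Combining these bounds,

$$\|\partial_mv_n\|_{\rm HS}\le\frac{\rho_m}{\rho_n}\,\mu_{mn},\qquad\mu_{mn}=7\rho_m\rho_n+\sqrt2\,\ell|G_{mn}|+\frac\pi{\sqrt N}\mathbf 1_{m=n}. \tag{17}$$

Since $\ell|G_{mn}|\le\rho_n\le1$, these derivatives are bounded. Thus $v_n$ agrees almost everywhere with a Lipschitz function, and (6) applies.

The ratios $\rho_m/\rho_n$ can be very large when the states have peaks, but they cancel in (6). By (16), $\|\mu\|_{\rm HS}\le21+\sqrt6+\pi<27$. Consequently

$$\Big\langle\Big\|\sum_n\partial_nv_n\Big\|_{\rm HS}^2\Big\rangle\le\Big\langle\sum_{m,n}\mu_{mn}\mu_{nm}\Big\rangle\le27^2. \tag{18}$$

**4. Integration by parts.** Let $P=\psi_i\psi_i^*$. First-order perturbation theory gives

$$-\partial_nP=\psi_i(n)\Big(\frac{\overline{\psi_{i+1}(n)}}s\,\psi_{i+1}+h_n\Big)\psi_i^*+\text{h.c.},\qquad h_n={\sum_k}'\frac{\overline{\psi_k(n)}}{\lambda_k-\lambda_i}\,\psi_k.$$

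Since $h_n\perp\psi_i$, the part containing $h_n$ has operator norm $|\psi_i(n)|\,\|h_n\|$. Its contribution to $-\sum_n\operatorname{Tr}(v_n\partial_nP)$ is at most $\ell\sum_n|\psi_i(n)|\,\|h_n\|\le1$ in modulus.

For the other part, use $\operatorname{Re}[(\lambda_i-z)^{-1}(\lambda_{i+1}-\bar z)^{-1}]=(s^2+\ell^2)^{-1}$. Its contribution is exactly

$$\mathcal R=\frac{2\ell^3}{s(s^2+\ell^2)}\sum_n\chi_n\frac{|\psi_i(n)\psi_{i+1}(n)|^2}{\rho_n^2}.$$

Every term is non-negative, so we may integrate by parts line by line and apply Tonelli's theorem. With (18),

$$\langle\mathcal R\rangle\le1+\Big\langle\operatorname{Tr}\Big(P\sum_n\partial_nv_n\Big)\Big\rangle\le28.$$

By the Cauchy–Schwarz inequality and (16), the sum in $\mathcal R$ is at least $\Omega^2/3$. So $\Omega^2\ell/s\le3\mathcal R$ when $s\le\ell$. When $s>\ell$, we have $\Omega^2\ell/s\le1$. This proves (7). ∎

### 4.4 The lower bounds

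*Proof of Theorem 4(a).* Two states satisfying (2) share at least $2\kappa N$ sites on which both have weight at least $\kappa/N$. With probability tending to one, at most $\kappa N$ sites have $|\varepsilon_n|>(1-\kappa/2)W/2$. All other sites have $\chi_n\ge\kappa/2$. Hence $\Omega_i\ge\kappa^3/2$ for all but a vanishing mean fraction of indices $i$.

Suppose that $\delta\le CW/\sqrt N$ along a subsequence. Take $E$ uniform on $B$ and put $x_k=(\lambda_k-E)/\delta(E)$. Under (P1) or (P2), these points converge in law to the unit Poisson process.

Let $\mathcal A$ be the following event: $[-2,2]$ contains exactly two points $x_i,x_{i+1}$, both lie in $(-1,1)$, and the remaining points satisfy $\sum x_k^{-2}<2$. For fixed $M>1$ define

$$Y=\mathbf 1_{\mathcal A}\min\Big(M,\frac1{x_{i+1}-x_i}\Big).$$

On $\mathcal A$ we have $\ell_i^{-2}\le N/W^2+8/\delta(E)^2$, so $\ell_i\ge c\,\delta(E)$. A given index $i$ arises from a set of energies of measure at most $C\delta$. Theorem 3 therefore gives

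$$\mathbb EY\le\frac CN\sum_i\Big\langle\min\Big(M,\frac{C\ell_i}{s_i}\Big)\Big\rangle\le C\kappa^{-6}+o(1), \tag{19}$$

with $C$ independent of $M$.

For a lower bound, integrating over $E$ level by level gives $\mathbb E\sum_{|x_k|>r}x_k^{-2}\le C/r$. So the points beyond $r$ contribute less than $1/2$, except with probability $C/r$.

In the limiting process, $\sum_{2<|x|\le r}x^{-2}$ has mean less than one. It is thus below $3/2$ with probability at least $1/3$, independently of the points in $[-2,2]$. The distance between two uniform points of $(-1,1)$ has density at least $1/2$ on $(0,1)$. Convergence in law now gives

$$\liminf\mathbb EY\ge c\ln M-CM/r.$$

Letting $r\to\infty$ and then $M\to\infty$ contradicts (19). Hence $\delta\gg W/\sqrt N$.

It remains to bound $t$. The energy $E$ is within $\delta(E)$ of a level with probability tending to $1-e^{-2}$, and $|E|\ge|B|/4$ with probability at least $1/2$. For large $N$, both occur with probability at least $1/3$. Each level serves a set of energies of measure at most $C\delta$. So on average at least $cN$ levels have $|\lambda|\ge N\delta/5$. Since $\operatorname{Tr}H^2\le N(t+W/2)^2$, we get $t+W\ge cN\delta\gg W\sqrt N$. ∎

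*Proof of Theorem 4(b).* Fix a nonzero Lipschitz test function $g$. Since $\Phi_g^2=\Phi_{2g-g^2}$, (P1) gives

$$\frac1{|B|}\int_B\operatorname{Var}\Phi_g(E)\,dE\to e^{-2\int g}\big(e^{\int g^2}-1\big)>0.$$

Let $\bar\Phi_g$ be the deterministic product built from the mean levels $\langle\lambda_i\rangle$. Both products lie in $[0,1]$, so $\operatorname{Var}\Phi_g\le\langle|\Phi_g-\bar\Phi_g|\rangle$. Also,

$$\int_B|\Phi_g-\bar\Phi_g|\,dE\le C\sum_i|\lambda_i-\langle\lambda_i\rangle|.$$

By (5), $\operatorname{Var}\lambda_i\le(W/\pi)^2\langle I_2(\psi_i)\rangle$. Together these bounds give $c\le W\bar I_2^{1/2}/\delta$. Thus $N\bar I_2\ge cN\delta^2/W^2$, which diverges by part (a). ∎

## 5 Conclusion and outlook

For box disorder, the value $\gamma=1$ that ends the phase of Tang and Khaymovich is a threshold for all deterministic hopping matrices. At or below it, ergodic states cannot have Poisson statistics. For $W\sqrt N\ll t\ll WN$, disorder can turn an equidistant spectrum into a Poisson one while the eigenstates approximate any prescribed real basis. When such states are ergodic, the mechanism must show in the mean inverse participation ratio, but it can be invisible in every moment with $1/2\le q<2$.

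Two questions are not settled here. Our hopping matrices need not be translation-invariant or decay with distance, and we do not know which eigenstates remain possible under those constraints. Also, below the threshold Theorem 4 shows that a positive fraction of the states violates (2). It does not show that almost all of them occupy $o(N)$ sites, as they do in [6].

## Appendix A: Poisson limit for a random permutation

The following is a form of the classical Poisson approximation for permutations [16].

**Lemma 6.** *Let $M_{jp}\in[0,1]$ be $N\times N$ arrays with row sums at most $C$, largest column sum $o(N)$, and $N^{-1}\sum M_{jp}\to\nu$. For a uniform permutation $\sigma$,*

$$\mathbb E\prod_j(1-M_{j\sigma(j)})\to e^{-\nu}.$$

*Proof.* Let $(N)_m=N(N-1)\cdots(N-m+1)$. The expectation equals

$$\sum_{m=0}^N\frac{(-1)^m}{m!}\,\frac{S_m}{(N)_m},$$

where $S_m$ sums the products of ordered $m$-tuples of entries in distinct rows and distinct columns. For fixed $m$, tuples with a repeated row or column contribute $o(N^m)$ to $(\sum M_{jp})^m$. Hence $S_m/(N)_m\to\nu^m$. Since $S_m\le(N)_mC^m$, dominated convergence applies. ∎

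If the array is random, independent of $\sigma$, and satisfies the limiting hypotheses in probability, the conclusion follows by passing to subsequences.

## Appendix B: Hopping without a diagonal part

Proposition 5 uses only that the disorder is independent, symmetric, log-concave and bounded by $W/2$, with a common variance of order $W^2$. It therefore holds for $\varepsilon_n^+$, where $\varepsilon_n^\pm=(\varepsilon_n\pm\varepsilon_{n+N})/2$. Take the resulting $J$, and on $2N$ sites use the hopping

$$J'=\begin{pmatrix}0&J+N\delta\\ J+N\delta&0\end{pmatrix}.$$

It has zero diagonal, and its amplitude is comparable to that of $J$.

In symmetric and antisymmetric combinations of the two halves, the Hamiltonian has diagonal blocks $\pm(J+N\delta)+\operatorname{diag}(\varepsilon^+)$. Proposition 5 describes both blocks, by the symmetry of the disorder. Their spectra are separated by at least $N\delta-W$, and they are coupled by $\operatorname{diag}(\varepsilon^-)$.

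A coupling $X$ between Hermitian blocks whose spectra are at distance $d$ moves the ordered eigenvalues by at most $\|X\|^2/d$ [17]. Here this is $O(\delta/\tau^2)$. So (P1) and (P2) hold on the union of the two bands.

An eigenstate in one band has a component of norm $O(W/(N\delta))$ in the other block. Its main component therefore solves the uncoupled eigenvalue equation with error $O(\delta/\tau^2)$. By step 3 of Sec. 4.1, all but a vanishing mean fraction of the uncoupled levels are at least $\theta\delta\gg\delta/\tau^2$ from their neighbours. Hence the eigenstates approach $(u_j,\pm u_j)/\sqrt2$ in mean norm. They are ergodic whenever the $u_j$ are.
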